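# Alternating Least Squares identifies Kronecker Vector-AutoRegressive models from a number of samples independent of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of Vector Auto-Regressive (VAR) models on an $N\times N$ sensor grid whose coefficient matrices are sums of Kronecker products. Sinquin and Verhaegen stated that a normalized Alternating Least Squares (ALS) iteration is a contraction for one lag, one Kronecker term, infinitely many samples and known column norms of a true factor. We prove a contraction theorem for stable models of any temporal order and any Kronecker ranks, with a normalization that does not use these norms. For Gaussian noise, the required number of temporal samples is polynomial in the orders and the conditioning of the model, and does not depend on $N$. From an explicit initialization, the iterates converge linearly to the unique least-squares estimate among models of bounded norm. This estimate is stable, and its error is bounded in the Frobenius and spectral norms. An example on a $3\times3$ grid shows that arbitrary non-zero initial guesses, which the earlier statement allows, can lead to a wrong model.

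## I. Introduction

A VAR model of order $p$ for an $N\times N$ array of sensors has $pN^4$ coefficients, and unstructured least squares needs at least $pN^2$ temporal samples. The QUARKS models of Sinquin and Verhaegen [1] write each coefficient matrix as a sum of $r$ Kronecker products, which leaves $2prN^2$ parameters. Each temporal sample supplies $N^2$ equations. One may therefore hope that the number $N_t$ of samples need not grow with the array. The difficulty is that the estimation problem is bilinear.

The problem is addressed in [1] with ALS. Theorem 1 of that paper, which builds on [2], states that ALS with a column normalization is a contraction whose only fixed point is the true parameter. It is restricted to $p=r=1$ and to the limit $N_t\to\infty$. It assumes that the column norms of a true factor are known and that a data matrix with $N^2$ columns has full column rank. It allows any non-zero initial guess, and we show in Section VI that it is false in this generality.

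The same models are known in statistics as bilinear regressions and matrix autoregressions [3], [4]. Li and Xiao [5] obtain limit theorems and rates for the least-squares estimate with several lags and terms. They observe that random starts can give poor estimates, and they initialize with the unstructured VAR estimate. The estimator of [6] also starts from unstructured least squares. The closest recent work is that of Xu, Sarkar, Khare and Michailidis [7], who analyze a two-stage penalized ALS for sparse or low-rank factors. They assume restricted strong convexity and a bound on the spectral norm of the sample covariance, a quantity of order $N^2/N_t$ for short records. Here the factors may be dense and of full rank.

After reshuffling, the problem becomes one of low-rank matrix sensing. In that setting ALS has been analyzed from a spectral start [8] and from a random start [9], using the restricted isometry property. This property fails here whenever $N_t<N$ (Remark 1). We use instead an inequality of Pisier [10] for sums of Kronecker products of Gaussian matrices. Franks, Oliveira, Ramachandran and Walter [11] applied it to the estimation of Kronecker covariances from independent samples.

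The main contribution is Theorem 1, which gives a contraction for all temporal and spatial orders, on a single trajectory whose length is independent of $N$. The same data are used at every step, and the covariance of the process need not be separable or close to the identity. The theorem also identifies the fixed point as a global least-squares solution. To our knowledge, no such guarantee for ALS has been published, even for $p=r=1$. As in Theorem 1 of [1], the cost function carries no penalty terms.

Section II collects facts on Kronecker products and Section III states the problem. The initialization is described in Section IV. Section V contains the algorithm and the main theorem, and Section VI gives two examples. The theorem is proved in the appendix.

*Notations.* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The operator $\mathrm{vec}$ stacks rows, so that $(X\otimes Y)\mathrm{vec}(S)=\mathrm{vec}(XSY^\top)$. For a matrix made of $N\times N$ blocks we set $|X|=\|X\|_F/\sqrt N$. For one made of $N^2\times N^2$ blocks we set $|\Theta|=\|\Theta\|_F/N$. The associated inner products are written $\langle\cdot,\cdot\rangle$. Thus $|X\otimes Y|=|X||Y|$, and $|\cdot|\le\|\cdot\|$ for a single row of blocks. The letters $c,C$ denote absolute constants.

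## II. Preliminaries

Let $\mathcal H$ be the space $\mathbb R^{N\times N}$ with the norm $|\cdot|$. We use the reshuffling of Van Loan and Pitsianis [12] in the following form.

**Definition 1.** A matrix $\Theta\in\mathbb R^{N^2\times N^2}$ acts on $\mathcal H$ by the linear extension of $(X\otimes Y)[M]=\langle Y,M\rangle X$. The adjoint action is $\Theta^\dagger[\cdot]$. The rank and singular values of this operator are the *Kronecker rank* and *Kronecker singular values* of $\Theta$. The largest of these values is $\|\Theta\|_\otimes$.

The singular value decomposition of this operator reads $\Theta=\sum_j\tau_jX_j\otimes Y_j$ with orthonormal families $(X_j)$ and $(Y_j)$, and $|\Theta|^2=\sum_j\tau_j^2$. For $s=\mathrm{vec}(S)$ and $s'=\mathrm{vec}(S')$,
$$(ss'^\top)[M]=SMS'^\top/N,\qquad (ss'^\top)^\dagger[M]=S^\top MS'/N. \tag{1}$$

**Lemma 1.** Let $\Theta,\Theta',D\in\mathbb R^{N^2\times N^2}$.

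(a) $\|\Theta[M]\|\le\|\Theta\||M|$ and $\|\Theta[M^\top M']\|\le\|\Theta\||M||M'|$, and likewise for $\Theta^\dagger$.

(b) $|\langle (X\otimes Y)D,X'\otimes Y'\rangle|\le\|D\|_\otimes|X^\top X'||Y^\top Y'|$. In particular, $\|(X\otimes Y)D\|_\otimes\le\|X\|\|Y\|\|D\|_\otimes$.

(c) If $\Theta$ and $\Theta'$ have Kronecker rank at most $m$, then $|\langle\Theta D,\Theta'\rangle|\le m\|D\|_\otimes\|\Theta\||\Theta'|$.

**Proof.** For unit vectors $u,v$,
$$u^\top\Theta[M]v=\mathrm{tr}\big(\Theta^\top(uv^\top\otimes M)\big)/N\le\|\Theta\|\|M\|_*/N,$$
and (a) follows from the Cauchy–Schwarz inequality. The inner product in (b) equals $\langle D,X^\top X'\otimes Y^\top Y'\rangle$. The one in (c) equals $\langle D,\Theta^\top\Theta'\rangle$, where $\Theta^\top\Theta'$ has Kronecker rank at most $m^2$ and $|\Theta^\top\Theta'|\le\|\Theta\||\Theta'|$. ∎

## III. Problem formulation

### A. QUARKS models

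The sensor readings $S(t)\in\mathbb R^{N\times N}$, with $s(t)=\mathrm{vec}(S(t))$, follow
$$s(t)=\sum_{i=1}^pA_is(t-i)+e(t), \tag{2}$$
where $A_i$ has Kronecker rank $r_i$. Set $A=[A_1\ \cdots\ A_p]$ and $R=\sum_ir_i\ge1$. We make three assumptions.

- **B1:** The vectors $e(t)$ are i.i.d. with zero mean and finite covariance $\Sigma_e$. The matrix $I-\sum_iA_iz^i$ is invertible on the closed unit disc, and $s$ is the stationary solution of (2).
- **B2:** The spectral density $\sum_h\mathbb E[s(t)s(t-h)^\top]\exp(-\mathrm ih\omega)$ lies between $\alpha I$ and $\beta I$ for all $\omega$, with $\alpha>0$.
- **B3:** The non-zero Kronecker singular values of the $A_i$ are at least $\sigma>0$.

Every stable model with $\Sigma_e\succ0$ satisfies B2 and B3 for some $\alpha,\beta,\sigma$. The algorithm uses the orders and these three bounds, which need not be tight. We rescale the data so that $\beta=1$, and set
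$$\kappa=1/\alpha,\qquad L=\max\{2,\,p,\,R,\,\kappa,\,1/\sigma\}.$$

Let $\Gamma_{ij}=\mathbb E[s(t-i)s(t-j)^\top]$ for $0\le i,j\le p$, and $\Gamma=(\Gamma_{ij})_{1\le i,j\le p}$. By B2, the covariance of any finite stretch of the process lies between $\alpha I$ and $I$. Moreover, $\Sigma_e=\Gamma_{00}-A\Gamma A^\top$ is a Schur complement of such a covariance. Hence
$$\alpha I\preceq\Gamma\preceq I,\qquad \|\Gamma_{ij}\|\le1,\qquad \alpha I\preceq\Sigma_e\preceq I,\qquad\|A\|\le\sqrt\kappa. \tag{3}$$

We number the Kronecker terms by $a=1,\dots,R$, and term $a$ belongs to lag $i_a$. A *frame* is a block row $X=[X_1\ \cdots\ X_R]\in\mathbb R^{N\times RN}$. Two frames define the coefficient row $[\![X,Y]\!]$, whose $i$-th block is $\sum_{a:\,i_a=i}X_a\otimes Y_a$.

Let $X^\dagger Y\in\mathbb R^{R\times R}$ have entries $\langle X_a,Y_b\rangle$ if $i_a=i_b$, and zero otherwise. A frame is *orthonormal* if $X^\dagger X=I$. For $\Xi\in\mathbb R^{R\times R}$, always taken block-diagonal with respect to the lags, we write $X\cdot\Xi=X(\Xi\otimes I_N)$. Then
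$$A=[\![U_*\cdot\Lambda,V_*]\!],$$
with orthonormal frames $U_*,V_*$ and a diagonal $\Lambda$ with entries in $[\sigma,\sqrt\kappa]$. By Lemma 1(a), each block of $U_*$ and $V_*$ has spectral norm at most $\sqrt\kappa/\sigma$. Thus $\|U_*\|,\|V_*\|\le L^2$.

### B. The identification problem

The data are $S(1),\dots,S(N_t)$. Let $T=N_t-p$, and let sums over $t$ run from $p+1$ to $N_t$. The cost function is
$$\mathcal J(\Theta)=\frac1{2TN^2}\sum_t\Big\|s(t)-\sum_{i=1}^p\Theta_is(t-i)\Big\|_2^2. \tag{4}$$
We write $\widehat\Gamma_{ij}=\frac1T\sum_ts(t-i)s(t-j)^\top$ and $\widehat\Gamma=(\widehat\Gamma_{ij})_{1\le i,j\le p}$.

## IV. Initialization by thresholding and clipping

The initialization combines gradient steps with singular value thresholding [13] and a clipping step. The latter is a basis-free analogue of the trimming used in matrix completion [14].

Let $\mathcal S_\lambda$ replace each Kronecker singular value $\tau_j$ of $\Theta=\sum_j\tau_jX_j\otimes Y_j$ by $\max(\tau_j-\lambda,0)$. This is the proximal map of a norm, so it is non-expansive for $|\cdot|$. Define
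$$\mathcal K_1=\Big\{\Theta:\sum_j\tau_j^2X_jX_j^\top\preceq\kappa I\Big\},\qquad \mathcal K_2=\Big\{\Theta:\sum_j\tau_j^2Y_jY_j^\top\preceq\kappa I\Big\}.$$
The two sums equal $(\Theta\Theta^\top)[I]$ and $(\Theta\Theta^\top)^\dagger[I]$. Both sets therefore contain every $A_i$, by (3) and Lemma 1(a).

Each set is a spectral-norm ball for an $N\times N^3$ rearrangement of $\Theta$, so the projections $\mathcal P_1,\mathcal P_2$ onto them clip singular values. Explicitly, $\mathcal P_1\Theta=(Q\otimes I)\Theta$, where $Q$ is the function $x\mapsto\min(1,\sqrt{\kappa/x})$ applied to $(\Theta\Theta^\top)[I]$. Similarly, $\mathcal P_2\Theta=(I\otimes Q')\Theta$ with $\|Q'\|\le1$. Since $u^\top(\Theta\Theta^\top)[I]u=\|(u^\top\otimes I)\Theta\|_F^2/N$, the map $\mathcal P_2$ preserves $\mathcal K_1$.

**Algorithm 1 (initialization).** Let $\lambda=L^{-c_0}$, where $c_0$ is the constant of Theorem 1, and start from $\Theta=0$. Repeat $\lceil\kappa\log(1/\lambda)\rceil$ times, simultaneously for all $i$,
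$$\Theta_i\leftarrow\mathcal S_\lambda\mathcal P_2\mathcal P_1\mathcal S_\lambda\Big(\Theta_i+\widehat\Gamma_{0i}-\sum_{j=1}^p\Theta_j\widehat\Gamma_{ji}\Big). \tag{5}$$
Return the orthonormal frame $V^{(0)}$ made of the $r_i$ leading right singular factors of each $\Theta_i$.

## V. Minimizing the bi-convex cost function

### A. A normalized Alternating Least Squares

For an orthonormal frame $V$, the normal equations of $\min_X\mathcal J([\![X,V]\!])$ are $XG=K$. By (1), the blocks of $K\in\mathbb R^{N\times RN}$ and $G\in\mathbb R^{RN\times RN}$ are
$$K_b=\widehat\Gamma_{0i_b}[V_b],\qquad G_{ab}=\widehat\Gamma_{i_ai_b}[V_a^\top V_b]. \tag{6}$$
Let $G_+$ be obtained from $G$ by raising every eigenvalue below $\alpha/2$ to $\alpha/2$. We call this operation the *floor*, and set
$$X(V)=KG_+^{-1}.$$
The update $Y(U)$ of the right factors is defined in the same way from the transposed readings $S(t)^\top$.

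**Algorithm 2 (ALS).** For $k=0,1,\dots$:

1. Compute $X^{(k)}=X(V^{(k)})$. The current estimate is $A^{(k)}=[\![X^{(k)},V^{(k)}]\!]$.
2. Orthonormalize $X^{(k)}$ lag by lag to get $U^{(k)}$.
3. Orthonormalize $Y(U^{(k)})$ lag by lag to get $V^{(k+1)}$.

For orthogonal $\Xi$ we have $X(V\cdot\Xi)=X(V)\cdot\Xi$. The choice of orthonormal bases therefore does not affect $A^{(k)}$. One sweep defines a map $\mathcal F$ on the $p$-tuple of subspaces of $\mathcal H$ spanned by the right factors.

### B. Convergence of the normalized ALS

**Theorem 1.** There are absolute constants $c_0,c,C$ with the following property. Assume B1–B3 with Gaussian noise. Let $\theta\ge1$ be an integer and let
$$T\ge\theta^2L^c.$$
Then, with probability at least $1-7L^2e^{-\theta N}$, all of the following hold.

**(i)** The map $\mathcal F:\mathcal X\to\mathcal X$ is a contraction with factor $(1-\frac1{4\kappa})^2$ on a compact metric space $\mathcal X$ that does not depend on the data. This space contains the true subspaces and those returned by Algorithm 1. The estimate $\widehat A$ at the unique fixed point satisfies
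$$|A^{(k)}-\widehat A|\le e^{-k/(2\kappa)}\qquad\text{for all }k\ge0.$$

**(ii)** For $k\ge C\kappa\log(LN)$ the floor is inactive, so the sweeps are those of ordinary ALS.

**(iii)** The model $\widehat A$ is stable, and
$$\frac{\|\widehat A-A\|_F}{N}\le C\theta\kappa\sqrt{\frac RT},\qquad\|\widehat A-A\|\le\frac{\theta L^C}{\sqrt T}.$$

**(iv)** The estimate $\widehat A$ is the unique minimizer of $\mathcal J$ among all $\Theta$ with $\|\Theta\|\le2\sqrt\kappa$ whose blocks have Kronecker ranks at most $r_1,\dots,r_p$.

Under B1–B3 alone, almost surely, statements (i), (ii), (iv) and the stability of $\widehat A$ hold for all large $T$, and $\widehat A\to A$.

**Proof.** See the appendix. ∎

The last sentence is a corrected form of Theorem 1 of [1], valid for all orders. The Gaussian statement replaces the limit $N_t\to\infty$ by a bound in which $N$ does not appear.

**Remark 1.** Let $N_t<N$, fix a unit vector $u$, and let $P$ be the orthogonal projection onto the span of the vectors $S(t)^\top u$. The non-zero matrix $uu^\top\otimes(I-P)$ annihilates all the data. Hence no restricted isometry property holds, even for Kronecker rank one. Moreover, the factors $V_{*,a}(I-P)$ give a singular matrix $G$, although they lie within $L^2\sqrt{N_t/N}$ of the true factors. This is the reason for the floor.

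### C. Computational complexity

One sweep costs $\mathcal O(R^2N^3T+R^3N^3)$ flops, which is the dependence on $N$ and $N_t$ obtained in [1].

Algorithm 1 does not require forming an $N^2\times N^2$ matrix either. The argument in (5) is $\Theta_i$ plus a sum of $T$ outer products, so by (1) it acts on $\mathcal H$ through products of $N\times N$ matrices. Part E of the appendix shows that at most $L^{\mathcal O(1)}$ of its Kronecker singular values exceed $\lambda/4$, and that an error $\lambda/2$ in $\|\cdot\|_\otimes$ is harmless. Randomized subspace iteration [15] reaches this accuracy with high probability in $\mathcal O(\log N)$ passes. The initialization then costs $L^{\mathcal O(1)}N^3T\log N$ flops.

## VI. Analytical examples

### A. Case study 1: failure of arbitrary initial guesses

Weighted low-rank approximation can have spurious local minima [16]. The next example produces this phenomenon when the weights are generated by the model itself, under the assumptions of [1].

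**Proposition 1.** There is a stable model with $N=3$, $p=r=1$ and standard Gaussian noise with the following property. In the limit $N_t\to\infty$, ALS converges to a wrong coefficient matrix from a non-empty open set of initial guesses. This holds with or without the column normalization of [1], where a column of true norm zero is set to zero.

**Proof.** Let $A=M\otimes M$, where
$$M=24^{1/4}\begin{bmatrix}0&0&0\\1&0&0\\0&5^{-1/2}&0\end{bmatrix}$$
has columns $m_i$. The matrix $A$ is nilpotent, so the model is stable. The entries $S_{ij}(t)$ are uncorrelated, and their variances $\gamma_{ij}\ge1$ satisfy $\gamma_{11}=\gamma_{12}=\gamma_{21}=1$ and $\gamma_{22}=25$.

Up to constants, the limiting cost of $X\otimes Y$ is $\sum_{ij}\gamma_{ij}\|x_i\otimes y_j-m_i\otimes m_j\|_2^2$, where $x_i,y_j$ are the columns of $X,Y$. The update of $X$ is
$$x_i=m_i\,\frac{\sum_j\gamma_{ij}\,y_j^\top m_j}{\sum_j\gamma_{ij}\|y_j\|_2^2},$$
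and that of $Y$ is symmetric. After one update, the factors therefore have the form $x_i=\xi_im_i$ and $y_j=\eta_jm_j$, with
$$\xi_1=\frac{5\eta_1+\eta_2}{5\eta_1^2+\eta_2^2},\qquad \xi_2=\frac{\eta_1+5\eta_2}{\eta_1^2+5\eta_2^2}.$$
Let $M'=M\,\mathrm{diag}(1,-1,0)$ and start from any $X$ near $M'$. The first update gives $\eta$ near $\frac23(1,-1)$.

The normalization of [1] rescales the rows of $Y$ to their true norms. It produces $Y=M'$ and then $X=\frac23M'$, and the iteration stays there.

Without normalization, each update maps the ratio $z=\eta_2/\eta_1$ to
$$\varphi(z)=\frac{(1+5z)(5+z^2)}{(5+z)(1+5z^2)}.$$
Since $\varphi(-1)=-1$ and $\varphi'(-1)=1/6$, the ratio converges to $-1$. The product $X\otimes Y$ after an update is a continuous function of this ratio. In both cases the limit is $\frac23M'\otimes M'\ne A$. ∎

### B. Case study 2: nearest-neighbor dynamics on a torus

Let $M$ be the adjacency matrix of the cycle on $N\ge3$ nodes. Take $p=1$, $\Sigma_e=I$ and $A=b(M\otimes I+I\otimes M)$ with $0<b<1/4$. The Kronecker rank is two, and both Kronecker singular values equal $\sqrt2\,b$. Since $\|A\|=4b$, we may take $\kappa=\big(\frac{1+4b}{1-4b}\big)^2$.

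Thus $L$ depends only on $b$. For a prescribed accuracy and confidence, one record length serves all grid sizes. The algorithm does not use the sparsity or the symmetry of $M$.

## VII. Conclusions

ALS with orthonormalized factors and an eigenvalue floor is a contraction near any stable QUARKS model, whatever its orders. An explicit initialization reaches the contraction region, and the limit is the bounded-norm least-squares estimate. For Gaussian noise and fixed $L$, the record length does not grow with the network. The exponent $c$ has not been optimized. The best dependence on the orders and the conditioning, and finite-sample bounds for other noise distributions, are not settled here.

## Appendix. Proof for Theorem 1

*Notations.* We write $x\lesssim y$ if $x\le L^{c'}y$ for an absolute constant $c'$. As $L\ge2$, this absorbs absolute factors. Three small parameters are fixed in the order
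$$\rho=L^{-c_1},\qquad\lambda=L^{-c_0},\qquad\varepsilon\le L^{-c_2},$$
each exponent being large enough given the previous ones. No exponent hidden in $\lesssim$ depends on $c_0,c_1,c_2$.

Let $D_{ij}=\widehat\Gamma_{ij}-\Gamma_{ij}$ and $D=\widehat\Gamma-\Gamma$. Let $W=[\widehat\Gamma_{01}\ \cdots\ \widehat\Gamma_{0p}]-A\widehat\Gamma$, whose blocks are $W_i=\frac1T\sum_te(t)s(t-i)^\top$. Parts A to F are deterministic and assume
$$\|D_{ij}\|_\otimes\le\varepsilon\quad(0\le i,j\le p),\qquad\|W_i\|_\otimes\le\varepsilon\quad(1\le i\le p), \tag{C1}$$
$$\|[S(1)\ \cdots\ S(N_t)]\|\le4\sqrt{NT},\qquad\|[S(1)^\top\ \cdots\ S(N_t)^\top]\|\le4\sqrt{NT}. \tag{C2}$$
Part F uses one further condition, (C3). Parts G and H verify all three. Transposing the readings exchanges the two updates and preserves all assumptions, so we usually treat only the update of $X$.

### A. The set $\mathcal X$

Let $\mathcal Z_V=\{Z:V_*^\dagger Z=0\}$ and $\mathcal Z_U=\{Z:U_*^\dagger Z=0\}$. A frame $Z\in\mathcal Z_V$ represents the subspaces spanned by the orthonormal frame
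$$V(Z)=(V_*+Z)\cdot(I+Z^\dagger Z)^{-1/2}.$$
Conversely, the subspaces spanned by a frame $X$ near $U_*\cdot\Lambda$ are represented in $\mathcal Z_U$ by
$$\pi(X)=X\cdot(U_*^\dagger X)^{-1}-U_*.$$
On the ball $|X-U_*\cdot\Lambda|\le\sigma/2$ we have $\|(U_*^\dagger X)^{-1}\|\le2/\sigma$. Hence the first two derivatives of $\pi$ are $\lesssim1$ there, for the norm $|\cdot|$. The same holds for $V(\cdot)$ on the ball $|Z|\le1$.

Let $|\Theta|_\Gamma^2=\langle\Theta\Gamma,\Theta\rangle$, and let $\mathcal T_0$ be the space of all $[\![U_*\cdot\Xi,V_*]\!]$. On $\mathcal Z_V$ and $\mathcal Z_U$ respectively, define
$$\|Z\|_V=\mathrm{dist}_\Gamma\big([\![U_*\cdot\Lambda,Z]\!],\mathcal T_0\big),\qquad\|Z\|_U=\mathrm{dist}_\Gamma\big([\![Z,V_*\cdot\Lambda]\!],\mathcal T_0\big).$$
Both arguments are orthogonal to $\mathcal T_0$ for $\langle\cdot,\cdot\rangle$. By (3), these are therefore norms lying between $\sigma\sqrt\alpha|Z|$ and $\sqrt\kappa|Z|$. We set
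$$\mathcal X=\mathcal X_V=\{Z\in\mathcal Z_V:\ \|Z\|_V\le\rho,\ \|Z\|\le10L^2\},$$
with the metric of $\|\cdot\|_V$, and define $\mathcal X_U$ likewise. On $\mathcal X_V$ we have $|Z|\lesssim\rho$ and $\|V(Z)\|\le11L^2$. From now on, $K,G,X$ are regarded as functions of $Z$.

### B. The update with exact covariances

Define $K_0,G_0$ by (6) with $\Gamma_{ij}$ in place of $\widehat\Gamma_{ij}$, and let $X_0=K_0G_0^{-1}$. For any frame $X$, we have $\langle XG_0,X\rangle=|[\![X,V]\!]|_\Gamma^2$ and $|[\![X,V]\!]|=|X|$. Hence $\alpha I\preceq G_0\preceq I$. The frame $X_0$ minimizes $|[\![X,V]\!]-A|_\Gamma$.

The next lemma uses the standard description of linearized ALS by projections; see for instance [17].

**Lemma 2.** On the ball $|Z|\le1$, the maps $G_0$ and $X_0$ and their first two derivatives are $\lesssim1$, with $|\cdot|$ on the domain and the *spectral* norm on the range. Moreover, $X_0(0)=U_*\cdot\Lambda$, and the derivative $J$ of $\pi\circ X_0$ at $0$ satisfies
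$$\|JZ\|_U\le\sqrt{1-\alpha}\,\|Z\|_V.$$

**Proof.** By Lemma 1(a), $K_0$ is a linear and $G_0$ a quadratic function of $V$, each with norm $\lesssim1$ from $|\cdot|$ to $\|\cdot\|$. Since $\|G_0^{-1}\|\le\kappa$, the chain rule gives the first claim. The second follows from the minimizing property of $X_0$.

Let $\dot X$ be the derivative of $X_0$ at $0$ in the direction $Z$. Put $\xi=[\![U_*\cdot\Lambda,Z]\!]$ and $\eta=[\![\dot X,V_*]\!]$. Let $\mathcal T_1\supset\mathcal T_0$ be the space of all $[\![X',V_*]\!]$, and let $\Pi$ be the $\Gamma$-orthogonal projection onto it.

The residual vanishes at $0$. Differentiating the normal equations therefore shows that $\xi+\eta$ is $\Gamma$-orthogonal to $\mathcal T_1$, that is, $\eta=-\Pi\xi$. Also $JZ=(\dot X-U_*\cdot(U_*^\dagger\dot X))\cdot\Lambda^{-1}$, so $[\![JZ,V_*\cdot\Lambda]\!]\in\eta+\mathcal T_0$.

Choose $\bar\xi\in\xi+\mathcal T_0$ with $|\bar\xi|_\Gamma=\|Z\|_V$. Then $\Pi\bar\xi\in-\eta+\mathcal T_0$, and
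$$\|JZ\|_U^2\le|\Pi\bar\xi|_\Gamma^2=\|Z\|_V^2-\mathrm{dist}_\Gamma(\xi,\mathcal T_1)^2.$$
Since $\xi$ is orthogonal to $\mathcal T_1$ for $\langle\cdot,\cdot\rangle$, the squared distance is at least $\alpha|\xi|^2\ge\alpha\|Z\|_V^2$. ∎

### C. The effect of the finite record

Write $\tilde K=K-K_0$, $\tilde G=G-G_0$ and $\tilde X=X-X_0$. For $Z,Z'\in\mathcal X_V$, a prime denotes evaluation at $Z'$, and $\delta$ denotes the value at $Z$ minus the value at $Z'$.

By Remark 1, $\tilde G$ need not be small in spectral norm. It can only be large in few directions, however, and this is enough.

**Lemma 3.** On $\mathcal X_V$,
$$\|X\|\le4\sqrt{2\kappa},\qquad|\tilde X|\lesssim\varepsilon,\qquad|\delta\tilde X|\lesssim\varepsilon|\delta Z|.$$

**Proof.** We can write $K=\Psi\Phi^\top$ and $G=\Phi\Phi^\top$. Here $\Psi=[S(p+1)\ \cdots\ S(N_t)]/\sqrt{NT}$, and $\Phi$ is the regressor matrix with the same scaling. By (C2),
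$$\|X\|\le4\|\Phi^\top G_+^{-1}\|\le4\sup_{x\ge0}\frac{\sqrt x}{\max(x,\alpha/2)}=4\sqrt{2\kappa}.$$
Condition (C1) and the bound $\|V(Z)\|\lesssim1$ give
$$|\tilde K|+|\tilde G|\lesssim\varepsilon,\qquad|\delta\tilde K|+|\delta\tilde G|\lesssim\varepsilon|\delta Z|. \tag{7}$$

Let $h(G)$ be the positive part of $\frac\alpha2I-G$, and let $B=G_+-G_0=\tilde G+h(G)$. The floor is the projection onto a convex set containing $G_0$, so $|B|\le|\tilde G|\lesssim\varepsilon$. To bound $\delta B$, write
$$\delta h(G)=\underbrace{h(G_0+\tilde G)-h(G_0'+\tilde G)}_{F}+h(G_0'+\tilde G)-h(G_0'+\tilde G').$$
The last difference has norm at most $|\delta\tilde G|$.

Since $G_0,G_0'\succeq\alpha I$, the rank of each term of $F$ is at most the number of eigenvalues of $\tilde G$ below $-\alpha/2$. Hence $\mathrm{rank}\,F\le8\kappa^2\|\tilde G\|_F^2$. Projection onto the positive semidefinite cone is firmly non-expansive, so
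$$\|F\|_F^2\le-\mathrm{tr}(F\,\delta G_0)\le\sqrt{\mathrm{rank}\,F}\,\|F\|_F\,\|\delta G_0\|.$$
Thus $|F|\le3\kappa|\tilde G|\|\delta G_0\|\lesssim\varepsilon|\delta Z|$ by Lemma 2, and so $|\delta B|\lesssim\varepsilon|\delta Z|$.

Finally, the identity
$$\tilde XG_+=\tilde K-X_0B \tag{8}$$
gives $|\tilde X|\lesssim\varepsilon$. Taking differences in (8) gives
$$\delta\tilde X\,G_+'=\delta\tilde K-\delta X_0\,B-(X_0'+\tilde X)\,\delta B-\tilde X\,\delta G_0.$$
The four terms on the right have norms at most
$$|\delta\tilde K|,\qquad\|\delta X_0\||B|,\qquad(\|X_0'\|+\|X\|+\|X_0\|)|\delta B|,\qquad|\tilde X|\|\delta G_0\|.$$
Each is $\lesssim\varepsilon|\delta Z|$, and $\|(G_+')^{-1}\|\le2\kappa$. ∎

### D. Endomorphism and contraction

By Lemmas 2 and 3, $|X-U_*\cdot\Lambda|\lesssim\rho+\varepsilon$ on $\mathcal X_V$. For large $c_1,c_2$ this distance is below $\sigma/2$. The factors of each lag are then linearly independent, and $f=\pi\circ X$ is defined.

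The same lemmas show that $\delta X$ differs from the derivative of $X_0$ at $0$, applied to $\delta Z$, by $\lesssim(\rho+\varepsilon)|\delta Z|$. With the bounds on the derivatives of $\pi$, we obtain
$$\|\delta f-J\,\delta Z\|_U\lesssim(\rho+\varepsilon)\|\delta Z\|_V,\qquad\|f(0)\|_U\lesssim\varepsilon.$$
Since $\sqrt{1-\alpha}\le1-\frac1{2\kappa}$, taking $c_1$ and then $c_2$ large yields
$$\|\delta f\|_U\le\Big(1-\frac1{4\kappa}\Big)\|\delta Z\|_V,\qquad\|f(0)\|_U\le\frac\rho{4\kappa}. \tag{9}$$
Hence $\|f(Z)\|_U\le\rho$. Also $\|f(Z)\|\le8\sqrt{2\kappa}/\sigma+L^2\le10L^2$. So $f$ maps $\mathcal X_V$ into $\mathcal X_U$.

The second update maps $\mathcal X_U$ into $\mathcal X_V$ with the same bounds, so $\mathcal F$ is a contraction with the stated factor. By the Contraction Mapping Theorem it has a unique fixed point $\widehat Z$. Both updates send $0$ to a point of norm $\lesssim\varepsilon$, which gives
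$$|\widehat Z|+|f(\widehat Z)|\lesssim\varepsilon. \tag{10}$$
The map $Z\mapsto[\![X,V]\!]$ has Lipschitz constant $\lesssim1$. From any start in $\mathcal X_V$ we therefore have $|A^{(k)}-\widehat A|\lesssim\rho\,e^{-k/(2\kappa)}$. For large $c_1$, this gives the bound in (i).

### E. The initialization belongs to $\mathcal X$

Each non-zero block of an iterate of (5) is the image under $\mathcal S_\lambda$ of some $\sum_j\tau_jX_j\otimes Y_j\in\mathcal K_1\cap\mathcal K_2$. Such a matrix satisfies $\tau_j\|X_j\|\le\sqrt\kappa$, $\tau_j\|Y_j\|\le\sqrt\kappa$ and $\sum_j\tau_j^2\le\kappa$. Consequently,
$$\sum_{\tau_j>\lambda}(\tau_j-\lambda)\|X_j\|\|Y_j\|\le\sum_{\tau_j>\lambda}\frac\kappa{\tau_j}\le\frac{\kappa^2}{\lambda^3}. \tag{11}$$
The argument in (5) equals $A_i+H_i+H_i'$, where
$$H=(\Theta-A)(I-\Gamma),\qquad H'=W-(\Theta-A)D.$$
We have $|H|\le(1-\alpha)|\Theta-A|$. Lemma 1(b), (11) and the bounds on $U_*,V_*$ give $\|H_i'\|_\otimes\lesssim\varepsilon/\lambda^3$. For large $c_2$, it follows that $\|H_i'\|_\otimes\le\lambda/8$.

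In particular, the argument has at most $r_i+64|H|^2/\lambda^2$ Kronecker singular values above $\lambda/4$. Below we only use $\|H_i'\|_\otimes\le\lambda$, which justifies the tolerance stated in Section V-C.

By Weyl's inequality, $\mathcal S_\lambda(A_i+H_i')$ has Kronecker rank at most $r_i$. It lies within $2\lambda$ of $A_i$ in $\|\cdot\|_\otimes$, hence within $2\lambda\sqrt{2r_i}$ in $|\cdot|$. All maps in (5) are non-expansive, the projections fix $A_i$, and $|\mathcal S_\lambda A_i-A_i|\le\lambda\sqrt{r_i}$. The new iterate therefore satisfies
$$|\Theta^{\rm new}-A|\le(1-\alpha)|\Theta-A|+4\lambda\sqrt R.$$
Since $|A|\le\sqrt\kappa$, the last iterate satisfies $|\Theta-A|\le5\kappa\sqrt R\,\lambda$.

For large $c_0$, the $r_i$ leading singular values of the last $\Theta_i$ are at least $\sigma/2$. Each corresponding right factor thus has spectral norm at most $2\sqrt\kappa/\sigma$, so $\|V^{(0)}\|\le2L^2$. Such a factor equals $\Theta_i^\dagger[X_j]$ divided by its singular value. It therefore lies within $2|\Theta-A|/\sigma$ of the range of $A_i^\dagger$.

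Hence $V^{(0)}=V_*\cdot\Xi+V^\perp$ with $V^\perp\in\mathcal Z_V$ and $|V^\perp|\lesssim\lambda$. Orthonormality gives $\Xi^\top\Xi=I-(V^\perp)^\dagger V^\perp$, so $\|\Xi^{-1}\|\le2$. The representative $Z=V^{(0)}\cdot\Xi^{-1}-V_*$ satisfies $\|Z\|\le5L^2$ and $\|Z\|_V\lesssim\lambda$. It belongs to $\mathcal X_V$ for large $c_0$. This completes the proof of (i).

### F. Properties of the fixed point

In this part we also assume that, for both updates at the fixed point,
$$\|\tilde K\|+\|\tilde G\|\lesssim\varepsilon. \tag{C3}$$
Let $\widehat V,\widehat U$ be the orthonormal frames of $\widehat Z,f(\widehat Z)$. Let $\widehat X,\widehat Y$ be the corresponding updates, and set $\Delta=\widehat A-A$.

*Proof of (ii).* By (C3), $G\succeq\frac{3\alpha}4I$ at the fixed point. By Lemma 2 and (7), the matrix $G$ of sweep $k$ differs from it in spectral norm by at most $\sqrt N|\delta G|\lesssim\sqrt Ne^{-k/(2\kappa)}$. This is below $\alpha/4$ when $k\ge C\kappa\log(LN)$.

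*Stationarity.* At the fixed point, both updates solve their least-squares problems exactly and uniquely. Each of $[\![\widehat X,\widehat V]\!]$ and $[\![\widehat U,\widehat Y]\!]$ is feasible for the problem that defines the other, so both equal $\widehat A$. We have
$$\mathcal J(\widehat A+E)-\mathcal J(\widehat A)=\langle\nabla,E\rangle+\tfrac12\langle E\widehat\Gamma,E\rangle,\qquad\nabla=\Delta\Gamma+\Delta D-W. \tag{12}$$
It follows that $\nabla$ is orthogonal to the space $\widehat{\mathcal T}$ of all $[\![X,\widehat V]\!]+[\![\widehat U,Y]\!]$.

Let $P$ and $P'$ be the projections of $\mathcal H$, one for each lag, onto the orthogonal complements of the spans of $\widehat U$ and $\widehat V$. The component of $E$ orthogonal to $\widehat{\mathcal T}$ is $P\circ E\circ P'$, where $\circ$ denotes lag-wise composition of operators on $\mathcal H$.

*Proof of (iii).* At the fixed point $B=\tilde G$. From (8), (C3), (10) and Lemma 2, we get $\|\widehat X-U_*\cdot\Lambda\|\lesssim\varepsilon$. Likewise $\|\widehat Y-V_*\cdot\Lambda\|\lesssim\varepsilon$. Now $\widehat V=\widehat Y\cdot(\widehat V^\dagger\widehat Y)^{-1}$, and $\|\widehat V^\dagger\widehat Y-\Lambda\|\lesssim\varepsilon$ by (10). Hence $\|\widehat V-V_*\|\lesssim\varepsilon$, and
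$$|\Delta|\le\|\Delta\|\lesssim\varepsilon. \tag{13}$$

Split $\Delta=\Delta_\parallel+\Delta_\perp$ along $\widehat{\mathcal T}$ and its orthogonal complement. The blocks of $\Delta_\parallel$ have Kronecker ranks at most $2r_i$, and $\Delta_\perp=-[\![PU_*\cdot\Lambda,P'V_*]\!]$. Since $|PU_*\cdot\Lambda|=|P\circ\Delta|\le|\Delta|$ and $|P'V_*|\lesssim\varepsilon$, we have $|\Delta_\perp|\lesssim\varepsilon^2$. Stationarity, Lemma 1(c) and (13) give
$$\alpha|\Delta|^2\le\langle W,\Delta_\parallel\rangle-\langle\Delta D,\Delta_\parallel\rangle+\langle\Delta\Gamma,\Delta_\perp\rangle\le\big(\sqrt{2R}\,\varepsilon+L^C\varepsilon^2\big)|\Delta|.$$
For large $c_2$, therefore,
$$|\Delta|\le2\kappa\sqrt R\,\varepsilon. \tag{14}$$

By B2 and $\Sigma_e\succeq\alpha I$, the inverse of $I-\sum_iA_iz^i$ has norm at most $\sqrt\kappa$ on the unit circle. The maximum principle extends this bound to the disc. Since $p\|\Delta\|<1/\sqrt\kappa$ by (13), the model $\widehat A$ is stable. The error bounds in (iii) are (13) and (14), with the value of $\varepsilon$ found in Part G.

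*Proof of (iv).* By (13), $\widehat A$ is feasible. Let $\Theta=\widehat A+E$ be feasible with $\mathcal J(\Theta)\le\mathcal J(\widehat A)$. Lemma 1(c) and (13) show that
$$|\langle\nabla,E'\rangle|\lesssim\varepsilon|E'| \tag{15}$$
whenever the blocks of $E'$ have Kronecker ranks at most $2R$. Lemma 1(c) also gives $|\langle ED,E\rangle|\lesssim\varepsilon|E|$. So (12) implies $|E|\lesssim\varepsilon$.

The singular value decomposition $\Theta=[\![U\cdot\Lambda',V]\!]$ thus has $\Lambda'\succeq\frac\sigma2I$. By Lemma 1(a), $\|U\|,\|V\|\lesssim1$. Decompose
$$E=[\![X,\widehat V]\!]+[\![\widehat U,Y]\!]+[\![X',Y']\!], \tag{16}$$
where
$$X_a=E_{i_a}[\widehat V_a],\qquad Y_a=P'E_{i_a}^\dagger[\widehat U_a],\qquad X'=PU\cdot\Lambda',\qquad Y'=P'V.$$
These four frames have spectral norm $\lesssim1$, by Lemma 1(a) and the bounds on $U,V,\widehat U,\widehat V$. Their norms $|\cdot|$ are $\lesssim|E|$, because $P\circ\Theta=P\circ E$ and $\Theta\circ P'=E\circ P'$. By stationarity and (15),
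$$|\langle\nabla,E\rangle|=|\langle\nabla,[\![X',Y']\!]\rangle|\lesssim\varepsilon|E|^2.$$

Now expand $\langle ED,E\rangle$ using (16). The first summand paired with itself gives $\langle X\tilde G,X\rangle$, which has modulus $\lesssim\varepsilon|E|^2$ by (C3). The second summand paired with itself is symmetric.

To every other pairing we apply Lemma 1(b). The product of the left factors contains a block of $X$ or $X'$, and the product of the right factors contains a block of $Y$ or $Y'$. The remaining factors are bounded in spectral norm. These pairings thus also have modulus $\lesssim\varepsilon|E|^2$.

Now (12) gives $0\ge(\alpha/2-L^C\varepsilon)|E|^2$, and so $E=0$.

### G. Conditions (C1) and (C2) for Gaussian noise

The record $(s(1),\dots,s(N_t))$ is the image of a standard Gaussian vector $g$ under a linear map of norm at most one. Let $q=2\theta N$, and let $\|\cdot\|_{L_q}$ denote the $q$-th moment norm. The hypothesis on $T$ gives $N_t\le2T$ and $q\le2NT$. We use Gaussian concentration and the following standard decoupling argument.

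**Lemma 4.** Let $\xi,\eta$ be jointly Gaussian and centered, each with covariance at most $I$. Let $\mathcal B$ be a bilinear map into a normed space. For independent standard Gaussian vectors $\zeta,\zeta'$,
$$\|\mathcal B(\xi,\eta)-\mathbb E\mathcal B(\xi,\eta)\|_{L_m}\le2\|\mathcal B(\zeta,\zeta')\|_{L_m}\qquad(m\ge1).$$

**Proof.** Take an independent copy $(\xi',\eta')$, and set $\xi_\pm=(\xi\pm\xi')/\sqrt2$ and $\eta_\pm=(\eta\pm\eta')/\sqrt2$. By Jensen's inequality, the left side is at most the $L_m$ norm of
$$\mathcal B(\xi,\eta)-\mathcal B(\xi',\eta')=\mathcal B(\xi_+,\eta_-)+\mathcal B(\xi_-,\eta_+).$$
In each term the two arguments are independent. Add independent Gaussian vectors that complete their covariances to $I$. By Jensen's inequality again, this can only increase the $L_m$ norm. ∎

By (1), $\|D_{ij}\|_\otimes$ is the spectral norm of $\frac1{NT}\sum_tS(t-i)\otimes S(t-j)$ minus its mean. The same description applies to $W_i$, which has zero mean, and the noise sequence has covariance at most $I$. Lemma 4 reduces both cases to $\Upsilon=\sum_t\zeta_t\otimes\zeta_t'$, with independent standard Gaussian $N\times N$ matrices.

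We bound $\Upsilon$ by the moment argument of [10]. Set
$$w(t_1,\dots,t_q)=\mathbb E\,\mathrm{tr}(\zeta_{t_1}\zeta_{t_2}^\top\cdots\zeta_{t_{q-1}}\zeta_{t_q}^\top),$$
and let $w_*$ be its value when all indices coincide. Wick's formula gives $0\le w\le w_*$. Since $\sum_t\zeta_t$ is $\sqrt T$ times a standard Gaussian matrix, the sum of $w$ over all indices is $T^{q/2}w_*$. Therefore
$$\mathbb E\|\Upsilon\|^q\le\mathbb E\,\mathrm{tr}(\Upsilon\Upsilon^\top)^{q/2}=\sum w^2\le T^{q/2}w_*^2.$$
As $q\ge N$, we have $w_*\le N\,\mathbb E\|\zeta_t\|^q\le N(C\sqrt q)^q$. Hence $\|\Upsilon\|_{L_q}\le Cq\sqrt T$. By Markov's inequality, each bound in (C1) fails with probability at most $e^{-\theta N}$ if we take
$$\varepsilon=C\theta/\sqrt T.$$
This value is at most $L^{-c_2}$ for large $c$.

Each norm in (C2) is a $1$-Lipschitz function of $g$. Completing the covariance to $I$ shows that its mean is at most $\sqrt N+\sqrt{NN_t}\le(1+\sqrt2)\sqrt{NT}$. It therefore exceeds $4\sqrt{NT}$ with probability at most $e^{-NT}\le e^{-\theta N}$.

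### H. Condition (C3) and end of the proof

The fixed point depends on the data, so concentration for a fixed frame does not give (C3). The next lemma handles this dependence. It is in the spirit of leave-one-out arguments [9], [18], applied here to every direction of a net.

**Lemma 5.** Let $M(g)\in\mathbb R^{N\times N}$ satisfy, for all $g,g'$,
$$\|M(g)\|\le1,\qquad\|M(g)-M(g')\|_F\le\|g-g'\|_2/\sqrt{NT}.$$
Then $\|D_{ij}[M(g)]\|\le C\sqrt{\theta/T}$ with probability at least $1-e^{-\theta N}$. The same holds for $D_{ij}^\dagger$.

**Proof.** Fix unit vectors $u,v$. Let $\xi,\eta\in\mathbb R^{N\times T}$ have columns $S(t-i)^\top u$ and $S(t-j)^\top v$. Their covariances are at most $I$, and
$$u^\top D_{ij}[M]v=\mathrm{tr}(Q^\top M),\qquad Q=\frac{\xi\eta^\top-\mathbb E\,\xi\eta^\top}{NT}.$$
Let $\zeta,\zeta'$ be independent standard Gaussian $N\times T$ matrices. Given $\zeta'$, the $L_{2q}$ norm of $\|\zeta\zeta'^\top\|_F$ is at most $C\sqrt q\|\zeta'\|_F$. So is that of $\mathrm{tr}(\zeta^\top M_0\zeta')$, for any fixed $M_0$ with $\|M_0\|\le1$. The $L_{2q}$ norm of $\|\zeta'\|_F$ is at most $C\sqrt{NT}$. Lemma 4 thus yields
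$$\big\|\,\|Q\|_F\big\|_{L_{2q}}+\|\mathrm{tr}(Q^\top M_0)\|_{L_{2q}}\le C\sqrt{\theta/T}. \tag{17}$$

The matrix $Q$ depends on $g$ only through $\Pi g$, for a deterministic orthogonal projection $\Pi$ of rank at most $2NT$. Hence $M_0=M(g-\Pi g)$ is independent of $Q$. Moreover, $\|M(g)-M_0\|_F\le\|\Pi g\|_2/\sqrt{NT}$, which has $L_{2q}$ norm at most $C$. We have
$$|\mathrm{tr}(Q^\top M(g))|\le|\mathrm{tr}(Q^\top M_0)|+\|Q\|_F\|M(g)-M_0\|_F.$$
Apply (17) conditionally on $M_0$ to the first term, and the Cauchy–Schwarz inequality to the second. The left side then has $L_q$ norm at most $C\sqrt{\theta/T}$.

The spectral norm is at most twice the maximum over $u,v$ in a $\frac14$-net with at most $9^N$ points. Taking this maximum costs a factor $81^{N/q}\le9$ in $L_q$. Markov's inequality concludes the proof. ∎

Let $\Omega$ be the set of $g$ for which (C1) and (C2) hold. We show that the fixed point is a Lipschitz function on $\Omega$.

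Take $g,g'\in\Omega$ and a common $Z\in\mathcal X_V$. Here $\delta$ and primes refer to the change from $g$ to $g'$. By (1), (6), (C2) and $\|V(Z)\|\lesssim1$,
$$\|\delta K\|_F+\|\delta G\|_F\lesssim\|g-g'\|_2/\sqrt{NT}. \tag{18}$$
The floor is non-expansive, and $\delta X\,G_+'=\delta K-X\,\delta G_+$. So the bound (18) also holds for $\|\delta X\|_F$ and $\|\delta f\|_F$, and likewise for the second update.

For both data sets, (9) holds on the same sets and in the same norms. The distance between the two fixed points is therefore at most $4\kappa$ times the uniform distance between the two maps $\mathcal F$. Hence the bound (18) holds for $\|\delta\widehat V\|_F$ and $\|\delta\widehat U\|_F$.

After division by $L^C$, the $2(R+R^2)$ matrices $\widehat V_a$, $\widehat V_a^\top\widehat V_b$, $\widehat U_a$, $\widehat U_a^\top\widehat U_b$ thus satisfy the hypotheses of Lemma 5 on $\Omega$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. We extend each matrix in this way and then project onto the unit ball of the spectral norm. This keeps the Lipschitz constant and the values on $\Omega$. Lemma 5 now gives (C3).

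The number of exceptional events is at most $(p+1)^2+p+2+2(R+R^2)\le7L^2$. This proves the Gaussian statement.

Finally, assume only B1–B3. The process is stationary and ergodic with finite variance. The largest left side $\varepsilon_T$ in (C1) therefore tends to zero almost surely. Condition (C2) holds for large $T$, since $\mathbb E\,S(t)S(t)^\top$ and $\mathbb E\,S(t)^\top S(t)$ have norm at most $N$. Take $\varepsilon=\sqrt N\varepsilon_T$. Then (7), applied with $\varepsilon_T$, gives
$$\|\tilde K\|+\|\tilde G\|\le\sqrt N\big(|\tilde K|+|\tilde G|\big)\lesssim\varepsilon,$$
which is (C3). Parts A to F apply for all large $T$, and (13) gives $\widehat A\to A$. ∎
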